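\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rpow}{\R_{\rm an}^{\R}}
\newcommand{\Rexp}{\R_{\rm an,exp}}

\begin{document}
\begin{center}\bfseries
Sharp termination bounds and convergence for non-negative matrix factorization\\ under generalized dual divergence
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}
Devarajan (2019) showed that the generalized dual Kullback-Leibler divergence of order $\alpha$ does not increase under a family of multiplicative updates for non-negative matrix factorization. This implies that $O(\delta^{-1})$ iterations lower the normalized divergence by $\delta$ or more. The true worst-case number is shown here to be of order $\delta^{-1/2}$ for every real $\alpha$, up to a logarithmic factor when $\alpha=1$. The constant depends on the dimensions but not on the entries of the data matrix. For data in a fixed positive range, the square roots of the successive decreases have a uniformly bounded sum. Hence, for positive data and any positive start, the iterates converge, up to the scaling ambiguity of the factors, to a single Karush-Kuhn-Tucker point at a polynomial rate. The updates are not modified in any way. Extensions to sparse data and to tensors are given.

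\section{Generalized dual Kullback-Leibler divergence}
Fix $\alpha\in\R$ and write $q=1-\alpha$ and $\beta=2-\alpha$. Let $\psi(y)=y^q/q$, or $\psi(y)=\log y$ if $\alpha=1$. The dual divergence of order $\alpha$ between a fitted value $y>0$ and an observation $v>0$ is
\begin{equation}\label{eq:d}
d(y,v)=\int_v^y\{\psi(s)-\psi(v)\}\,ds=\frac{y^\beta-\beta yv^q+qv^\beta}{q\beta},
\end{equation}
where the second expression requires $\alpha\ne1,2$. The values $\alpha=0,1,2,3$ correspond to the Gaussian, Poisson, gamma and inverse Gaussian models. The function $d$ is strictly convex in $y$ and homogeneous of degree $\beta$. Its limit $d(0,v)$ is $v^\beta/\beta$ for $\alpha<2$ and is infinite otherwise. As a Bregman divergence it satisfies
\begin{equation}\label{eq:three}
d(y,v)=d(y,z)+d(z,v)+(y-z)\{\psi(z)-\psi(v)\}.
\end{equation}

We need one further property. There is a constant $C_\alpha$ such that
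\begin{equation}\label{eq:roots}
y^{\beta/2},\quad (yv^q)^{1/2},\quad v^{\beta/2}\quad\text{differ pairwise by at most }C_\alpha\sqrt{d(y,v)}.
\end{equation}
By homogeneity we may take $v=1$. On $[1/2,2]$ the three numbers are $1+O(|y-1|)$, while $d(y,1)\ge c(y-1)^2$. Outside this interval it suffices to show that $d(y,1)\ge c(1+y+y^\beta)$. Convexity gives $d(y,1)\ge c(1+y)$ there. The ratio $y^\beta/(1+y)$ is unbounded only as $y\to\infty$ with $\beta>1$, or as $y\to0$ with $\beta<0$. In both cases $y^\beta/(q\beta)$ is the leading term of (\ref{eq:d}), and (\ref{eq:roots}) follows.

\section{Motivating a quantitative theory of the NMF updates}
Non-negative matrix factorization (NMF) approximates a $p\times n$ matrix $V$ by $Y=WH$, where $W\ge0$ is $p\times k$ and $H\ge0$ is $k\times n$. Until Section 5, all entries of $V$ are positive. The objective and its natural scale are
\[
D=\sum_{i,j}d(Y_{ij},V_{ij}),\qquad N=\sum_{i,j}V_{ij}^\beta .
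\]
One iteration of the algorithm of Devarajan (2019) consists of the two half-steps
\begin{equation}\label{eq:upd}
H_{aj}\leftarrow H_{aj}\left(\frac{\sum_iW_{ia}V_{ij}^q}{\sum_iW_{ia}Y_{ij}^q}\right)^{1/q},\qquad
W_{ia}\leftarrow W_{ia}\left(\frac{\sum_jH_{aj}V_{ij}^q}{\sum_jH_{aj}Y_{ij}^q}\right)^{1/q},
\end{equation}
with $Y$ recomputed in between. For $\alpha=1$ the multipliers are the limits as $q\to0$, which are ratios of weighted geometric means. The case $\alpha=0$ is the Euclidean algorithm of Lee \& Seung (2001). Closely related updates appear in Dhillon \& Sra (2006) and Cichocki et al.\ (2011).

Let $D_t$ be the objective after $t$ iterations and let $\Delta_t=D_t-D_{t+1}$. Theorem 1 of Devarajan (2019) states that $\Delta_t\ge0$, with equality only at a stationary point, and the algorithm is stopped when $\Delta_t$ falls below a tolerance. Two questions remain. The first is how long it takes to stop: monotonicity gives only that at most $D_0/(\delta N)$ iterations have $\Delta_t\ge\delta N$. The second is whether the iterates converge, and to what. An entry near zero hardly moves whatever the sign of its partial derivative. It is therefore not clear that a limit $x=(W,H)$ satisfies the Karush-Kuhn-Tucker (KKT) conditions
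\[
x_\ell\ge0,\qquad \partial D/\partial x_\ell\ge0,\qquad x_\ell\,\partial D/\partial x_\ell=0\qquad\text{for every entry }x_\ell .
\]

Earlier work on the second question mostly alters the algorithm or the problem. Lin (2007) changes the step. Gillis \& Glineur (2012), Takahashi et al.\ (2018) and Hood \& Schein (2026) keep the entries above a positive floor and show that limit points are stationary for the restricted problem. Zhao \& Tan (2018) obtain convergence to the set of stationary points in a framework for regularized NMF. Leplat (2026) proves convergence of a joint majorization method for $\beta$-divergence by the Kurdyka-\L ojasiewicz inequality, assuming a positive floor and bounded iterates. Chen et al.\ (2026) combine that inequality with a change of variables to study Bregman proximal methods.

On the first question, general bounds for non-convex Bregman methods are obtained by summing the decreases and correspond to the order $\delta^{-1}$; see, for example, Yamashita et al.\ (2026). Stronger guarantees are known for convex problems of the type obtained by fixing one factor (Zhao, 2023).

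We answer both questions for the unmodified alternating updates and every $\alpha$. Unlike the bound $D_0/(\delta N)$, our bounds have constants that depend on the dimensions and are not explicit.

Several ideas are borrowed. Lemma 1 is modelled on the Pythagorean identities of Csisz\'ar \& Tusn\'ady (1984), which Finesso \& Spreij (2006) used for NMF. Lemma 2(i) is a logarithmic relative of the quantitative Sard theorem of Yomdin (1983) and of the Sard theorem at infinity of Kurdyka et al.\ (2000). Lemma 2(ii) is the argument by which Kurdyka (1998) and D'Acunto \& Kurdyka (2006) bound the length of gradient trajectories; see Josz (2023) for gradient descent. What connects these tools to (\ref{eq:upd}) is the gradient estimate (\ref{eq:key}) below, whose constant depends on $\alpha$ alone.

\section{A unified analysis of the NMF algorithm based on dual divergence}
Multiplying column $a$ of $W$ by a positive number and dividing row $a$ of $H$ by it changes neither $Y$ nor the multipliers in (\ref{eq:upd}). Let $\bar x^t$ be the {\it balanced} version of $(W^t,H^t)$, in which that column and that row have equal sums for every $a$.

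\begin{theorem}
Let $\alpha\ne1$ and $K\ge1$. There is a constant $C$, depending only on $\alpha,p,n,k$ and $K$, such that the following hold whenever $V,W^0,H^0$ are positive and $D_0\le KN$.
\begin{enumerate}
\item[(a)] The decreases $\Delta_t$ are non-negative and, for $0<\delta\le1$,
\begin{equation}\label{eq:count}
\#\{t\ge0:\Delta_t\ge\delta N\}\le C\delta^{-1/2}.
\end{equation}
If $\alpha<2$, this holds for all positive starts, with $C$ independent of $K$.
\item[(b)] The order $\delta^{-1/2}$ is attained. Let $p=n=k=2$ if $\alpha\ne2$, and $p=n=k=3$ if $\alpha=2$. For every small $\delta$ there are positive $V,W^0,H^0$ with $D_0\le N$ such that $\Delta_t\ge\delta N$ for all $t\le c_\alpha\delta^{-1/2}$, where $c_\alpha>0$.
\item[(c)] If the entries of $V$ lie in $[1/K,K]$, then
\[
\sum_{t\ge0}\sqrt{\Delta_t}\le C\qquad\text{and}\qquad\sum_{t\ge0}\|\bar x^{t+1}-\bar x^t\|\le C.
\]
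\item[(d)] The sequence $\bar x^t$ converges to a KKT point $x^*=(W^*,H^*)$, and $W^*H^*$ is positive if $\alpha\ge1$. For some $\sigma>0$, which like the implied constants may depend on the run,
\[
D_t-D(x^*)=O(t^{-1-2\sigma}),\qquad\|\bar x^t-x^*\|=O(t^{-\sigma}).
\]
If column $a$ of $W^*$ is non-zero, then column $a$ of $W^t$ and row $a$ of $H^t$ converge without rescaling.
\end{enumerate}
\end{theorem}

Any positive $V,W^0,H^0$ satisfy the hypotheses of (c) for some $K$, so (d) applies to every run with positive data and start.

We first fix notation. Below, $C$ and $c$ denote positive constants that may change from line to line. A {\it term} is a triple $e=(i,j,a)$, for which we put
\[
X_e=W_{ia}H_{aj},\quad Y_e=Y_{ij},\quad V_e=V_{ij},\quad \mu_e=X_eV_e^q,\quad\nu_e=X_eY_e^q .
\]
The index $\ell$ runs over the $m=k(p+n)$ entries of $x=(W,H)$. We write $e\in\ell$ if $x_\ell$ is a factor of $X_e$, and $X_\ell,\mu_\ell,\nu_\ell$ for the sums over $e\in\ell$. The scaled gradient is
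\[
g_\ell=x_\ell\frac{\partial D}{\partial x_\ell}=\sum_{e\in\ell}X_e\{\psi(Y_e)-\psi(V_e)\}.
\]
None of these sums is affected by balancing. For every $\alpha$, the multiplier $r_\ell$ that (\ref{eq:upd}) applies to $x_\ell$ solves
\begin{equation}\label{eq:r}
\sum_{e\in\ell}X_e\{\psi(r_\ell Y_e)-\psi(V_e)\}=0 .
\end{equation}
In particular $\mu_\ell=r_\ell^q\nu_\ell$ and $r_\ell\ge\min_{e\in\ell}V_e/Y_e$. Square roots of vectors are taken entrywise, and $\|\cdot\|$ is the Euclidean norm.

\begin{lemma}
Let $\alpha\in\R$. Consider one half-step, and mark the new values by $+$. With $r_e=X_e^+/X_e$ and $\rho_e=Y_e^+/Y_e$,
\begin{equation}\label{eq:id}
D-D^+=\sum_e\nu_e\{d(1,r_e)+d(r_e,\rho_e)\}.
\end{equation}
Moreover, for every entry $\ell$ of the factor being updated,
\begin{equation}\label{eq:hell}
\|\sqrt{\mu^+}-\sqrt\mu\|+\|\sqrt{\nu^+}-\sqrt\nu\|+|\sqrt{\mu_\ell}-\sqrt{\nu_\ell}|\le C\sqrt{D-D^+},
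\end{equation}
where $\mu=(\mu_e)$, $\nu=(\nu_e)$ and $C$ depends only on $\alpha$. If $\alpha<2$, then $D^+\le N/\beta$.
\end{lemma}

\begin{proof}
Put $\gamma_e=X_e/Y_e$ and $Z_e=r_eY_e$. For fixed $(i,j)$ the weights $\gamma_e$ sum to one, and the weighted mean of the $Z_e$ is $Y_{ij}^+$. Two applications of (\ref{eq:three}) give
\[
D=\sum_e\gamma_ed(Y_e,Z_e)+\sum_e\gamma_ed(Z_e,V_e),\qquad
\sum_e\gamma_ed(Z_e,V_e)=\sum_e\gamma_ed(Z_e,Y_e^+)+D^+ .
\]
In the first, the cross terms vanish by (\ref{eq:r}), since $\gamma_e(Y_e-Z_e)=(1-r_e)X_e$. In the second, they vanish because $Y_{ij}^+$ is the weighted mean. Homogeneity now gives (\ref{eq:id}).

Summing over the entries of the updated factor, we have
\[
\|\sqrt{\mu^+}-\sqrt\mu\|^2=\sum_\ell\nu_\ell(r_\ell^{\beta/2}-r_\ell^{q/2})^2,\qquad
\sum_\ell(\sqrt{\mu_\ell}-\sqrt{\nu_\ell})^2=\sum_\ell\nu_\ell(r_\ell^{q/2}-1)^2 .
\]
By (\ref{eq:roots}), both are at most $C\sum_\ell\nu_\ell d(1,r_\ell)$. Also $\nu_e^+=\nu_er_e\rho_e^q$, and (\ref{eq:roots}) gives
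\[
|(r\rho^q)^{1/2}-1|\le|(r\rho^q)^{1/2}-r^{\beta/2}|+|r^{\beta/2}-1|\le C\sqrt{d(r,\rho)}+C\sqrt{d(1,r)} .
\]
This proves (\ref{eq:hell}).

Finally, by (\ref{eq:r}), $r_\ell$ minimizes the convex function $r\mapsto\sum_{e\in\ell}\gamma_ed(rY_e,V_e)$. Comparison with $r=0$ gives $D^+\le\sum_e\gamma_ed(Z_e,V_e)\le N/\beta$ when $\alpha<2$.
\end{proof}

The second lemma uses two o-minimal structures. The structure $\Rexp$ is generated by the semialgebraic sets, the restricted analytic functions and the exponential function. The smaller structure $\Rpow$ has all real powers in place of the exponential. We use the following standard facts (Miller, 1994; van den Dries \& Miller, 1996).
\begin{itemize}
\item From a definable family of non-empty sets one can choose a point in each set, definably in the parameter.
\item The members of a definable family of subsets of $\R$ are unions of a bounded number of points and intervals. For a definable family of functions of one variable, each domain splits into a bounded number of points and open intervals on which the function is $C^1$ and monotone.
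\item A function of $\tau$ definable in $\Rpow$ is, as $\tau\to\infty$, either eventually zero or asymptotic to $c\tau^\lambda$ with $c\ne0$. The same holds as $\tau\downarrow0$.
\end{itemize}

\begin{lemma}
Let $F_s:U_s\to\R$ be a family of $C^1$ functions on open sets $U_s\subset(0,\infty)^m$.
\begin{enumerate}
\item[(i)] If the family is definable in $\Rpow$, there is a $C$ such that, for all $s$ and $\varepsilon>0$, the set
\[
E(s,\varepsilon)=\{F_s(x):x\in U_s,\ \max_\ell|x_\ell\,\partial_\ell F_s(x)|\le\varepsilon\}
\]
is a union of at most $C$ points and intervals, each of length at most $C\varepsilon$.
\item[(ii)] Suppose that the family is definable in $\Rexp$, that $U_s\subset(0,L)^m$ for all $s$, and that $\kappa>0$. For $z\in F_s(U_s)$ let
\[
\chi_s(z)=\inf\{\max_\ell|x_\ell^{1-\kappa}\partial_\ell F_s(x)|:x\in U_s,\ F_s(x)=z\}.
\]
Then $\int_{F_s(U_s)}dz/\chi_s(z)$ is bounded independently of $s$.
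\end{enumerate}
\end{lemma}

\begin{proof}
(i) Only the bound on the lengths needs proof. Suppose it fails. Then for every $\tau>1$ we can choose $s,\varepsilon,z_0$, definably in $\tau$, with $[z_0,z_0+\tau\varepsilon]\subset E(s,\varepsilon)$. For $u\in[0,1]$ choose definably a point $x(\tau,u)\in U_s$ at which $F_s=z_0+u\tau\varepsilon$ and $\max_\ell|x_\ell\partial_\ell F_s|\le\varepsilon$.

There is an integer $P$, independent of $\tau$, such that $[0,1]$ splits into at most $P$ intervals inside which all coordinates of $x(\tau,\cdot)$ are $C^1$ and monotone. So we can choose definably an interval $[u_0(\tau),u_1(\tau)]$ of length $1/(2P)$ on which they are $C^1$ and monotone. The chain rule gives
\[
\frac{\tau\varepsilon}{2P}\le\varepsilon\sum_\ell\left|\log\frac{x_\ell(\tau,u_1(\tau))}{x_\ell(\tau,u_0(\tau))}\right| .
\]
Each ratio is a positive definable function of $\tau$, and so is asymptotic to a multiple of a power of $\tau$. Hence $\tau=O(\log\tau)$, a contradiction.

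(ii) For $\eta>0$ choose, definably in $(s,\eta,z)$, a point $x(z)\in U_s$ at which $F_s=z$ and $\max_\ell|x_\ell^{1-\kappa}\partial_\ell F_s|\le\chi_s(z)+\eta$. Up to finitely many points, $F_s(U_s)$ splits into at most $P$ intervals on which the coordinates of $x(z)$ are $C^1$ and monotone, with $P$ independent of $s$ and $\eta$. On these intervals
\[
1=\sum_\ell\partial_\ell F_s\,x_\ell'\le\{\chi_s(z)+\eta\}\sum_\ell x_\ell^{\kappa-1}|x_\ell'| .
\]
Thus $\int dz/\{\chi_s(z)+\eta\}\le PmL^\kappa/\kappa$. Let $\eta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem 1]
By (\ref{eq:id}), no half-step increases $D$. Iteration $t$ visits three points: before, between and after its half-steps. By Lemma 1, $|\sqrt{\mu_\ell}-\sqrt{\nu_\ell}|\le C\sqrt{\Delta_t}$ at the point where $x_\ell$ is about to be updated. Now $\sqrt{\mu_\ell}$ and $\sqrt{\nu_\ell}$ are norms of subvectors of $\sqrt\mu$ and $\sqrt\nu$, so each half-step changes them by at most $C\sqrt{\Delta_t}$. Since $g_\ell=(\nu_\ell-\mu_\ell)/q$, we obtain
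\begin{equation}\label{eq:key}
|g_\ell|\le C\sqrt{(\mu_\ell+\nu_\ell)\Delta_t}\qquad\text{for all $\ell$, at all three points},
\end{equation}
with $C$ depending only on $\alpha$. By (\ref{eq:roots}),
$\sum_e(\mu_e+\nu_e)=\sum_{i,j}(Y_{ij}V_{ij}^q+Y_{ij}^\beta)\le C(N+D)$.
Since $D\le KN$, it follows that
\begin{equation}\label{eq:G1}
|g_\ell|\le C\sqrt{N\Delta_t}.
\end{equation}

{\it Part (a).} Multiplying $V$ and $H^0$ by a common factor leaves $D_t/N$ unchanged. We may therefore assume $N=pn$, which is automatic when $\alpha=2$. Consider the family $F_V=D$ on $U_V=\{x>0:D<KN+1\}$, with $V$ as the parameter. For $\alpha\ne2$ it is definable in $\Rpow$ by (\ref{eq:d}). For $\alpha=2$ the bound on $D$ confines every $Y_{ij}/V_{ij}$ to a fixed compact subinterval of $(0,\infty)$. Only a restricted logarithm is then needed, and the family is again definable in $\Rpow$.

Let $0<\delta'\le K$, and consider the iterations with $\delta'N\le\Delta_t<2\delta'N$. By (\ref{eq:G1}) their values $D_t$ lie in $E(V,C\sqrt{\delta'})$. By monotonicity these values are at least $\delta'N$ apart. Lemma 2(i) shows that there are at most $C(1+1/\sqrt{\delta'})\le C/\sqrt{\delta'}$ of them. Summing over $\delta'=\delta,2\delta,4\delta,\dots$ proves (\ref{eq:count}). If $\alpha<2$, then $D_1\le N/\beta$ for any start, and we apply the bound from $t=1$ onwards.

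{\it Part (b).} The case $\alpha=2$ is treated in Section 3.1.1. For $\alpha\ne2$, let $\eta$ be small, put $s=\eta^{1/\beta}$, and take
\[
V=\begin{pmatrix}3&3s\\3&9s\end{pmatrix},\qquad
W^0=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad
H^0=\begin{pmatrix}1&s\\1&s\end{pmatrix}.
\]
Then $c\le N\le C$ and $D_0=\eta\,d(3,9)\le N$. Rescale each iterate so that the first column of $H$ is ${\bf1}=(1,1)^T$, and write its second column as $sh$. Then
\[
D=f_1(W{\bf1})+\eta f_2(Wh),
\]
where $f_1(y)=d(y_1,3)+d(y_2,3)$ and $f_2(y)=d(y_1,3)+d(y_2,9)$.

Fix a compact neighbourhood $\mathcal W$ of $W^0$ consisting of positive invertible matrices whose columns generate a cone that does not contain $(3,9)^T$. Since $\mu_{i1a}=3^qW_{ia}$, Lemma 1 and the Cauchy-Schwarz inequality give $\|\sqrt{W^t}-\sqrt{W^0}\|\le C\sqrt{tD_0}$. Hence, for $t\le c/\eta$, the pair $(W^t,h^t)$ lies in the compact set
\[
Q=\{(W,h):W\in\mathcal W,\ h\ge0,\ f_2(Wh)\le d(3,9)\},
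\]
which does not depend on $\eta$. On $Q$ we have $h\ne0$, because $f_2(0)>d(3,9)$. So $Wh$ is positive and $G=\nabla f_2(Wh)$ is continuous on $Q$. Also $G\ne0$, because $Wh\ne(3,9)^T$. Now
\[
\frac{\partial D}{\partial W_{i1}}-\frac{\partial D}{\partial W_{i2}}=\eta\,G_i(h_1-h_2),\qquad
H_{a2}\frac{\partial D}{\partial H_{a2}}=\eta\,h_a(W^TG)_a .
\]
If these four quantities all vanished, we would have $h_1=h_2>0$ and then $W^TG=0$, which is impossible. By compactness, $\max_\ell|g_\ell|\ge c\eta$ on $Q$. Thus (\ref{eq:G1}) gives $\Delta_t\ge c\eta^2N$ for $t\le c/\eta$. Take $\eta$ to be a suitable multiple of $\sqrt\delta$.

{\it Part (c).} The bounds on $V$ and $D$ give $Y_{ij}\le C$, and also $Y_{ij}\ge c$ if $\alpha\ge2$. So $\mu_e+\nu_e\le CX_e$ unless $1<\alpha<2$. In that range, $Y_e\ge X_e$ gives $\mu_e+\nu_e\le CX_e^\beta$. With $\kappa=1/2$ or $\kappa=\beta/2$ respectively, (\ref{eq:key}) yields
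\begin{equation}\label{eq:G2}
|g_\ell|\le CX_\ell^\kappa\sqrt{\Delta_t}\qquad\text{at all three points of iteration }t.
\end{equation}
Let $M_a=\sum_{i,j}X_{ija}\le C$. A balanced entry belonging to component $a$ is
\begin{equation}\label{eq:bal}
\bar x_\ell=X_\ell/\sqrt{M_a}\le\sqrt{M_a}.
\end{equation}
Hence $X_\ell\le C\bar x_\ell$, and $\bar x_\ell<L$ for a constant $L$. Apply Lemma 2(ii) to $D$ on $U_V=\{x\in(0,L)^m:D<KN+1\}$, with $V\in[1/K,K]^{p\times n}$. By (\ref{eq:G2}),
\begin{equation}\label{eq:chi}
\chi_V(D_t)\le C\sqrt{\Delta_t},\qquad\chi_V(D_{t+1})\le C\sqrt{\Delta_t}.
\end{equation}

A bounded number of points cut $\R$ into intervals on each of which $\chi_V$ is either nowhere defined, or defined and monotone. Each such point belongs to at most two of the intervals $[D_{t+1},D_t]$ with $\Delta_t>0$. These iterations contribute at most $C\sqrt{D_0}$ to $\sum_t\sqrt{\Delta_t}$. For any other $t$ with $\Delta_t>0$, the bound (\ref{eq:chi}) holds throughout $[D_{t+1},D_t]$, and so
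\[
\sqrt{\Delta_t}\le C\int_{D_{t+1}}^{D_t}\frac{dz}{\chi_V(z)} .
\]
Lemma 2(ii) now gives $\sum_t\sqrt{\Delta_t}\le C$.

By Lemma 1 the path of $\sqrt X$, half-steps included, has length at most $C$. The map (\ref{eq:bal}) has the form $\xi\mapsto\|\Pi\xi\|^2/\|\xi\|$, where $\xi$ is a subvector of $\sqrt X$ and $\Pi$ is a coordinate projection. Its gradient has norm at most $3$, which proves the second bound.

{\it Part (d).} Enlarge $K$ so that (c) applies. Then the balanced iterates, half-steps included, converge to a point $x^*$, and $Y\to Y^*=W^*H^*$. Call component $a$ {\it active} if $\lim M_a>0$. In that case $\log M_a$ has finite total variation. Each half-step multiplies the sum of one of the two factors of the component by $M_a^+/M_a$ and leaves the other factor unchanged. Both sums therefore converge to positive limits, and the component converges without rescaling. Each of its entries is a positive initial value times a product of multipliers, and it stays bounded. Consequently
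\begin{equation}\label{eq:liminf}
\liminf_{t\to\infty}r_\ell^t\le1\qquad\text{for every entry $\ell$ of an active component.}
\end{equation}

We have $Y^*\ne0$, since otherwise all multipliers would tend to infinity and $Y$ would eventually increase. Suppose that $\alpha\ge1$ and that $Y^*$ has a zero entry. Then some row or column of $Y^*$ contains both a zero and a positive entry; by symmetry, say $Y^*_{ij}=0<Y^*_{ij'}$. Some active $a$ has $W^*_{ia}>0$. Because $q\le0$ and $Y$ is bounded, the multiplier of $H_{aj}$ tends to infinity, contrary to (\ref{eq:liminf}). So $Y^*$ is positive when $\alpha\ge1$. When $\alpha<1$, $\psi$ is continuous at zero. In all cases, then, $\nabla D$ extends continuously to $x^*$.

Since $\Delta_t\to0$, (\ref{eq:G1}) gives $x^*_\ell\,\partial_\ell D(x^*)=0$. If $\partial_\ell D(x^*)<0$ for an entry of an active component, then by (\ref{eq:upd}) its multiplier has a limit in $(1,\infty]$, again contrary to (\ref{eq:liminf}). For an inactive component both balanced factors tend to zero, so its partial derivatives vanish at $x^*$. Thus $x^*$ is a KKT point.

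Let $\Gamma_t=D_t-D(x^*)$. If some $\Gamma_t$ is zero, the iterates are constant from then on, by (\ref{eq:id}). Otherwise the definable set $D(U_V)$ contains an interval with left endpoint $D(x^*)$. As in part (a), $\chi_V$ is definable in $\Rpow$. Since $1/\chi_V$ is integrable, there is a $\lambda\in(1/2,1)$ such that $\chi_V(D(x^*)+z)\ge cz^\lambda$ for small $z>0$. By (\ref{eq:chi}), $\Delta_t\ge c\Gamma_t^{2\lambda}$ for large $t$, whence
\[
\Gamma_{t+1}^{1-2\lambda}-\Gamma_t^{1-2\lambda}\ge(2\lambda-1)\Gamma_t^{-2\lambda}\Delta_t\ge c .
\]
Thus $\Gamma_t=O(t^{-1-2\sigma})$, where $1+2\sigma=1/(2\lambda-1)$. Finally,
$\sum_{t\le u<2t}\sqrt{\Delta_u}\le\sqrt{t\Gamma_t}=O(t^{-\sigma})$.
Summing over dyadic blocks gives $\|\bar x^t-x^*\|=O(t^{-\sigma})$.
\end{proof}

\subsection{Special Cases}
The proof above covers the Gaussian, compound Poisson and inverse Gaussian models in full. The two models whose divergences contain a logarithm need more work: the gamma model for the lower bound, and the Poisson model for the upper bounds.

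\subsubsection{Gamma Model}
When $\alpha=2$ the divergence is scale invariant, so a column cannot be given small weight by scaling it. We use a different example.

\begin{proof}[Proof of Theorem 1(b) for $\alpha=2$]
Here $\mu_e=X_e/V_e$ and $\partial_yd(y,v)=1/v-1/y$. Let
\[
A=\begin{pmatrix}2/3&4\\4&8/3\end{pmatrix},\qquad
T=\begin{pmatrix}1&2\\2&4\end{pmatrix},\qquad
V=\begin{pmatrix}A/\eta&{\bf1}\\{\bf1}^T&2\end{pmatrix}.
\]
The matrix $(T_{ij}/A_{ij}-1)$ has zero row and column sums. The divergence of a rank-one matrix is convex in the logarithms of its factors. So $T$ is a best rank-one approximation of $A$, and its divergence is $D_A=2\log(4/3)$. Note also that $\sum_{i,j}(1/A_{ij}-1/T_{ij})=1/8$.

Let $W^0=(H^0)^T$ have columns $(1,1,1)^T$, $(\eta,\eta,1)^T$ and $(\eta^{-1/2},2\eta^{-1/2},\eta^{3/2})^T$. Then $D_0=D_A+O(\eta)\le N=9$.

For any positive pair $(W,H)$ put $\theta=\max\{\eta,\max_e|\mu_e-\mu_e^0|\}$. Suppose $\theta\le\theta_0$, a small absolute constant. For $i,j\le2$, the identity $X_{ija}=X_{i3a}X_{3ja}/X_{33a}$ gives $X_{ij1}=1+O(\theta)$ and $X_{ij2}=O(\theta)$. We also have $\eta X_{ij3}=T_{ij}+O(\theta)$. Outside this $2\times2$ block, $Y_{ij}/V_{ij}=1+O(\theta)$. We claim that
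\begin{equation}\label{eq:gam}
D\ge D_0-C\eta,\qquad c\eta\le\max_\ell|g_\ell|\le C\theta .
\end{equation}
The first inequality holds because, on the block, $\eta Y$ is within $O(\eta)$ of the rank-one matrix $(\eta X_{ij3})$. The upper bound on $g$ follows from the estimates just listed and the zero row and column sums.

For the lower bound, multiply $W_{3a}$ and $H_{a3}$ by $\exp(u)$, and the other four entries of component $a$ by $\exp(-u)$. The derivative of $D$ at $u=0$ is a signed sum of six of the $g_\ell$, and it equals
\[
S_a=2X_{33a}\left(\frac1{V_{33}}-\frac1{Y_{33}}\right)-2\sum_{i,j\le2}X_{ija}\left(\frac1{V_{ij}}-\frac1{Y_{ij}}\right).
\]
Hence $S_1/X_{331}-S_2/X_{332}=-\eta/4+O(\theta\eta)$. Since $X_{331}$ and $X_{332}$ are $1+O(\theta)$, this proves (\ref{eq:gam}).

Because $\mu_\ell^+=\nu_\ell$, a half-step changes each $\mu_e$ by at most $\max_\ell|g_\ell|$. So there is a constant $\theta_1\in(0,\theta_0)$ such that $\theta\le\theta_1$ at time $t$ implies $\theta\le\theta_0$ at time $t+1$. Then $D_0-D_{t+1}\le C\eta$. Lemma 1 and the Cauchy-Schwarz inequality improve the bound at time $t+1$ to $\theta\le C\sqrt{(t+1)\eta}$. By induction, $\theta\le\theta_1$ for all $t\le c/\eta$. For these $t$, (\ref{eq:G1}) and (\ref{eq:gam}) give $\Delta_t\ge c\eta^2$. Again take $\eta$ to be a multiple of $\sqrt\delta$.
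\end{proof}

Repeating every row and column of $V$ equally often, and the rows of $W^0$ and columns of $H^0$ with them, does not change $\Delta_t/N$. Both lower bounds therefore also occur with $k$ much smaller than $p$ and $n$.

\subsubsection{Poisson Model}
When $\alpha=1$ we have $\mu=\nu=X$, and the derivation of (\ref{eq:key}) fails. In addition, $y\log y$ is not definable in $\Rpow$.

\begin{theorem}
For $\alpha=1$, parts (b), (c) and (d) of Theorem 1 hold unchanged. Part (a) holds with $C\delta^{-1/2}\log(2/\delta)$ on the right of (\ref{eq:count}), for all positive data and starts, where $C$ depends only on $p,n,k$.
\end{theorem}

\begin{proof}
We first prove (\ref{eq:G1}). Scale so that $N=1$. Then $Y_e\le C$ and $b_e=-\log V_e\ge0$. Write $g_\ell=\sum_{e\in\ell}\phi_e$ with $\phi_e=X_e\log Y_e+b_eX_e$. Just before $x_\ell$ is updated, $g_\ell=-X_\ell\log r_\ell$. Since $d(1,r)=r-1-\log r$, we have $|\log r|\le C\{\sqrt{d(1,r)}+d(1,r)\}$. So (\ref{eq:id}) gives, at that point,
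\[
|g_\ell|\le C(\sqrt{X_\ell\Delta_t}+\Delta_t)\le C\sqrt{\Delta_t}.
\]

It remains to show that a half-step changes each $\phi_e$ by at most $C\sqrt{\Delta_t}$. Because $X_e\le Y_e$, the function $X_e\log Y_e$ has bounded derivatives with respect to $\sqrt X$ on bounded sets, and Lemma 1 applies to it. For an updated entry $\ell$, the terms $b_eX_e$ with $e\in\ell$ change in total by $|r_\ell-1|B_\ell$, where by (\ref{eq:r})
\[
B_\ell=\sum_{e\in\ell}b_eX_e=-\sum_{e\in\ell}X_e\log(r_\ell Y_e).
\]
We use $-z\log z\le\sqrt z$. If $r_\ell\ge2$, then
\[
r_\ell B_\ell\le-\sum_{e\in\ell}X_e^+\log X_e^+\le\sum_{e\in\ell}\sqrt{X_e^+}\le4\sum_{e\in\ell}\left(\sqrt{X_e^+}-\sqrt{X_e}\right).
\]
If $r_\ell<2$, then $B_\ell\le|g_\ell|+\sum_{e\in\ell}\sqrt{X_e}$ and $|r_\ell-1|\le\min\{1,3|\sqrt{r_\ell}-1|\}$. In both cases Lemma 1 gives $|r_\ell-1|B_\ell\le C\sqrt{\Delta_t}$. This proves (\ref{eq:G1}), and part (b) follows as before.

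Next we replace Lemma 2(i). On $U_V=\{x>0:D<K+1\}$ put $\omega_e=(1+b_e)X_e$. Since
\[
\sum_eb_eX_e=D-1+\sum_{i,j}(Y_{ij}-Y_{ij}\log Y_{ij}),
\]
we have $\omega_e\le C$ and $|\phi_e|\le C\sqrt{\omega_e}$. Let $J$ be the $0$-$1$ matrix recording whether $e\in\ell$. Then $g=J^T\phi$, and $\log\omega-J\log x$ is constant for fixed $V$.

Working in $\Rexp$, choose definably for each $z\in E(V,\varepsilon)$ a point $x(z)\in U_V$ with $D=z$ and $\max_\ell|g_\ell|\le\varepsilon$. Split $E(V,\varepsilon)$ into points and intervals, bounded in number independently of $V$ and $\varepsilon$, as follows. On each interval $x(z)$ is $C^1$, every $\omega_e$ is monotone, and every term is either {\it large} ($\omega_e\ge\varepsilon^2$) throughout or {\it small} ($\omega_e<\varepsilon^2$) throughout. On such an interval
\[
1=\sum_e\phi_e(\log\omega_e)' .
\]
The small terms contribute at most $C\sum_{e\ \rm small}\int\omega_e^{-1/2}|\omega_e'|\,dz\le C\varepsilon$ to the integral of the right side.

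Let $J_*,\phi_*,\omega_*$ denote the rows indexed by the large terms. The vector $J_*^T\phi_*$ differs from $g$ only by small terms, so its norm is at most $C\varepsilon$. The vector $(\log\omega_*)'$ lies in the range of $J_*$. As there are finitely many possible matrices $J_*$, it equals $J_*\zeta$ for some $\zeta$ with $\|\zeta\|\le C\|(\log\omega_*)'\|$. Therefore
\[
|\phi_*^T(\log\omega_*)'|=|(J_*^T\phi_*)^T\zeta|\le C\varepsilon\|(\log\omega_*)'\| .
\]
Each large $\omega_e$ is monotone with values in $[\varepsilon^2,C]$. The interval thus has length at most $C\varepsilon\log(2+1/\varepsilon)$. The counting argument of Theorem 1(a), together with $D_1\le N$, gives the stated bound.

Finally, let the entries of $V$ lie in $[1/K,K]$. We prove (\ref{eq:G2}) with $\kappa=1/4$. Now $r_\ell\ge c$, so $(\log r_\ell)^2\le Cd(1,r_\ell)$. Hence $|g_\ell|\le C\sqrt{X_\ell\Delta_t}$ just before $x_\ell$ is updated. By Lemma 1 it suffices to show that $X_\ell^{-1/4}g_\ell$ is a Lipschitz function of $\xi=\sqrt X$ on bounded sets.

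The partial derivatives of $g_\ell$ are sums of expressions $2\xi_e\log(Y_e/V_e)$ and $2X_e\xi_{e'}/Y_e\le2\xi_e$, where $e\in\ell$ and $e'$ has the same $(i,j)$ as $e$. They are therefore $O(X_\ell^{1/4})$. Also $g_\ell=O(X_\ell^{3/4})$, and the partial derivatives of $X_\ell^{-1/4}$ are $O(X_\ell^{-3/4})$. The product rule gives the Lipschitz bound.

Part (c) and the convergence to a KKT point with $Y^*>0$ now follow as in Theorem 1. For the rate, intersect $U_V$ with $\{\min_{i,j}Y_{ij}>c\}$, where $c$ is so small that this set contains all the iterates. On that set $D$ is definable in $\Rpow$, and the earlier argument applies.
\end{proof}

\section{Measuring Goodness-of-fit}
Devarajan (2019) assesses a factorization by $R^2=1-D/\bar D$, where $\bar D$ is the divergence obtained by fitting every entry with the grand mean of $V$. Suppose that $\bar D>0$. By part (d), the values $R_t^2$ along any run increase to a limit, with error $O(t^{-1-2\sigma})$. Since $D$ is convex in each factor, the KKT conditions show that the limiting value cannot be improved by changing $W^*$ alone or $H^*$ alone. It need not be the global maximum.

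The same measure gives a condition under which balancing is unnecessary. If $R_t^2$ ever exceeds the supremum of $R^2$ over factorizations of rank $k-1$, then no component vanishes in the limit. The iterates $(W^t,H^t)$ themselves then converge to a KKT point.

\section{Applications}
Runs are often monitored through the residual $\max_\ell|x_\ell\,\partial D/\partial x_\ell|$. By (\ref{eq:count}) and (\ref{eq:G1}), for $0<\varepsilon\le1$ this residual exceeds $\varepsilon N$ in at most $C/\varepsilon$ iterations, with an extra factor $\log(2/\varepsilon)$ when $\alpha=1$. Summing the decreases would give only $C/\varepsilon^2$. This bound concerns complementarity. The sign condition $\nabla D\ge0$ has been proved only in the limit.

Because the constant in (\ref{eq:count}) does not depend on $V$, the bound extends to sparse data when $\alpha<1$. Let $V\ge0$ have no zero row or column. From a positive start, each iterate is positive and depends continuously on $V$. Apply (\ref{eq:count}) with tolerance $\delta/2$ to positive matrices tending to $V$. In the limit we obtain (\ref{eq:count}) for $V$, with $C$ multiplied by $\sqrt2$.

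The analysis also applies to tensors. Suppose that each fitted value is a sum of terms, and that each term is a product of one parameter from each of several blocks. This includes the canonical polyadic, Tucker and multilayer factorizations. Update the blocks cyclically by (\ref{eq:r}). Lemma 1 uses only the fact that the parameters of one block partition the terms. The proofs of (\ref{eq:G1}) and of the counting bounds change only in the number of points visited by an iteration. So part (a) of Theorems 1 and 2 holds for all these models, with $C$ depending on the model.

For the canonical polyadic model of order $J$, formula (\ref{eq:bal}) becomes $\bar x_\ell=X_\ell/M_a^{1-1/J}\le M_a^{1/J}$. This is a continuous function of $X$, and again $X_\ell\le C\bar x_\ell$. The same proofs then give $\sum_t\sqrt{\Delta_t}\le C$ and the convergence of the balanced factors to a KKT point, with fibres of the tensor in place of rows and columns.

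\section{Conclusions}
The monotonicity theorem for dual divergence NMF has been strengthened in two ways, with no change to the algorithm. In fixed dimensions, the worst-case number of iterations needed to meet the stopping rule is of order $\delta^{-1/2}$, uniformly in the data, up to one logarithm for the Poisson model. For positive data, every run from a positive start converges to a KKT point after balancing. We have not determined whether the logarithm is necessary, how the constants grow with the dimensions, or whether the two factors of a vanishing component must converge without rescaling.

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Chen, H., Fan, J. \& So, A. M.-C. (2026). A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536.
\item Cichocki, A., Cruces, S. \& Amari, S. (2011). Generalized alpha-beta divergences and their application to robust nonnegative matrix factorization. {\it Entropy} 13.
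\item Csisz\'ar, I. \& Tusn\'ady, G. (1984). Information geometry and alternating minimization procedures. {\it Statistics \& Decisions}, Supplement 1.
\item D'Acunto, D. \& Kurdyka, K. (2006). Bounds for gradient trajectories and geodesic diameter of real algebraic sets. {\it Bull. London Math. Soc.} 38.
\item Devarajan, K. (2019). Non-negative matrix factorization based on generalized dual divergence. arXiv:1905.07034.
\item Dhillon, I. S. \& Sra, S. (2006). Generalized nonnegative matrix approximations with Bregman divergences. {\it Adv. Neural Inf. Process. Syst.} 18.
\item van den Dries, L. \& Miller, C. (1996). Geometric categories and o-minimal structures. {\it Duke Math. J.} 84.
\item Finesso, L. \& Spreij, P. (2006). Nonnegative matrix factorization and I-divergence alternating minimization. {\it Linear Algebra Appl.} 416.
\item Gillis, N. \& Glineur, F. (2012). Accelerated multiplicative updates and hierarchical ALS algorithms for nonnegative matrix factorization. {\it Neural Comput.} 24.
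\item Hood, J. \& Schein, A. (2026). Near-universal multiplicative updates for nonnegative einsum factorization. arXiv:2602.02759.
\item Josz, C. (2023). Global convergence of the gradient method for functions definable in o-minimal structures. {\it Math. Program.} 202.
\item Kurdyka, K. (1998). On gradients of functions definable in o-minimal structures. {\it Ann. Inst. Fourier} 48.
\item Kurdyka, K., Orro, P. \& Simon, S. (2000). Semialgebraic Sard theorem for generalized critical values. {\it J. Differential Geom.} 56.
\item Lee, D. D. \& Seung, H. S. (2001). Algorithms for non-negative matrix factorization. {\it Adv. Neural Inf. Process. Syst.} 13.
\item Leplat, V. (2026). Joint majorization-minimization for nonnegative CP and Tucker decompositions under $\beta$-divergences: unfolding-free updates. arXiv:2602.14683.
\item Lin, C.-J. (2007). On the convergence of multiplicative update algorithms for nonnegative matrix factorization. {\it IEEE Trans. Neural Netw.} 18.
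\item Miller, C. (1994). Expansions of the real field with power functions. {\it Ann. Pure Appl. Logic} 68.
\item Takahashi, N., Katayama, J., Seki, M. \& Takeuchi, J. (2018). A unified global convergence analysis of multiplicative update rules for nonnegative matrix factorization. {\it Comput. Optim. Appl.} 71.
\item Yamashita, Y., Takahashi, S. \& Takeda, A. (2026). Accelerated Bregman proximal gradient methods from dual geometric perspectives. arXiv:2609.34773.
\item Yomdin, Y. (1983). The geometry of critical and near-critical values of differentiable mappings. {\it Math. Ann.} 264.
\item Zhao, R. (2023). Convergence rate analysis of the multiplicative gradient method for PET-type problems. {\it Oper. Res. Lett.} 51.
\item Zhao, R. \& Tan, V. Y. F. (2018). A unified convergence analysis of the multiplicative update algorithm for regularized nonnegative matrix factorization. {\it IEEE Trans. Signal Process.} 66.
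\end{list}
\end{document}
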